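\documentclass[aps,prx,preprint]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{^{\intercal}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Riccati solution of linear Markov decision processes with general reward accumulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Markov decision processes with linear Gaussian transitions whose accumulated reward is a general function $f$ of the total quadratic cost. The multiplicative accumulation $f(z)=e^{-\kappa z}$ is known to be exactly solvable, and we extend its solution beyond exponentials. If $f(z)e^{\kappa z}$ varies on a scale $\ell$, the optimal value is the multiplicative value times an explicit Gaussian norm of $L^p$ type, with relative error $O(1/\ell)$ uniformly in the horizon $T$. The multiplicative feedback attains this value once $\kappa$ is retuned at every step, and $\ell=\infty$ gives back the exact solution. For nonincreasing $f$ without any smoothness, subject to a polynomial growth condition, the formula and the policy remain valid up to constant factors. As a consequence, the best probability of meeting a cost budget has the large deviation prefactor $T^{-1/(2p)}$, with an explicit and generically nontrivial $p\geq1$, whereas affine policies reach at most $T^{-1/2}$.
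\end{abstract}

\maketitle

\section{Introduction}

In a Markov decision process (MDP) with horizon $T$, a controller observes states $s_t$, chooses actions $a_t$ and collects rewards $R^t(s_t,a_t)$~\cite{Puterman}. The usual objective is the expected sum of the rewards. Yao and Sun~\cite{YaoSun} proposed to maximize instead
\begin{equation}\label{general}
\E\left[R^0\oplus R^1\oplus\cdots\oplus R^T\right]
\end{equation}
for a commutative and associative operation $\oplus$. They solved the case in which $\oplus$ is the product, the transition is linear with Gaussian noise, and the rewards are exponentiated quadratic forms. The objective is then $\E e^{-\kappa J}$, with $J$ the total quadratic cost. Its maximum $Z$ is attained by a noise-dependent feedback $a_t=K_t(\kappa)s_t$. This is the risk-seeking case of Jacobson's solution~\cite{Jacobson}, which Whittle extended to partial observations~\cite{Whittle}. Yao and Sun also recovered the additive policy as $\kappa\to0$, and for this reason called the multiplicative scheme a general framework.

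Other operations lead to objectives $\E f(J)$ with a non-exponential $f$, about which much less is known. A Bellman equation holds once the accumulated cost is added to the state~\cite{BauerleRieder}, but it is not solved by a Riccati recursion. Without this enlargement, dynamic programming is essentially confined to affine and exponential $f$~\cite{Marthe23}. A common remedy is to use a multiplicative policy with one well-chosen $\kappa$~\cite{Hau,Marthe25}. Large deviation theory supports this choice at the level of exponential rates, that is, up to factors $e^{o(T)}$. See Refs.~\cite{Pham,HNS} for portfolio problems and Ref.~\cite{CKL} for linear quadratic control with stationary gains. We know of no result for this problem that determines the value, or provides a policy, up to a factor independent of $T$.

We obtain such a result here. With $h(z)=f(z)e^{\kappa z}$ and time-independent coefficients, it reads
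\begin{equation}\label{intro}
\sup_\pi\E^\pi f(J)\approx Z\left[\E\, h(x_0+\sigma\sqrt T\zeta)^p\right]^{1/p},\qquad \zeta\sim\mathcal N(0,1),
\end{equation}
where $x_0$, $\sigma$ and $p\ge1$ are computed from the Riccati recursion. The supremum is attained, to the same accuracy, by $a_t=K_t(\kappa-\theta_t)s_t$ with an explicit scalar $\theta_t$. For $h$ varying on a scale $\ell$, the relative error is $O(1/\ell)$ for every $T$ (Theorem~\ref{th1}). This theorem allows time-dependent coefficients, and the solution of Refs.~\cite{YaoSun,Jacobson} is its error-free case $\ell=\infty$. For rough $f$ the error is a constant factor (Theorem~\ref{th2}). The retuning cannot be dispensed with, since all affine policies, including those with a fixed $\kappa$, can lose a power of $T$ (Theorem~\ref{th3}).

Several ideas come from earlier work. Exponential tilting followed by a local limit estimate is the method of Bahadur and Rao~\cite{BahadurRao}. Power transformations that linearize Bellman equations appear in Refs.~\cite{Zariphopoulou,Broek}, and our correctors are perturbed test functions~\cite{Kushner}. The closest phenomenon is the anomalous local limit exponent of controlled martingales~\cite{GPZ,AZ}. Like Armstrong and Zeitouni~\cite{AZ}, we compare a discrete Bellman equation with a smooth continuum solution. Their controller chooses the variance at no cost, whereas ours pays to create a drift, which is why the exponent here is explicit.

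Section~\ref{sec_gen} reduces accumulations to functions of the total cost. Section~\ref{sec_sol} reviews the multiplicative solution and derives its extension. Section~\ref{sec_frame} removes the smoothness assumption and makes the comparison with affine policies, and Sec.~\ref{sec_con} concludes.

\section{Reward accumulations and their generators}
\label{sec_gen}

By a theorem of Acz\'el~\cite{Aczel}, a continuous associative operation on a real interval that is strictly increasing in each argument has the form
\begin{equation}
r_1\oplus r_2=f_0\left(f_0^{-1}(r_1)+f_0^{-1}(r_2)\right),
\end{equation}
with a continuous strictly monotone generator $f_0$, which may be taken decreasing. The analogue of an exponentiated quadratic reward is $R^t=f_0(q_t-j_t)$, where $q_t$ is a quadratic cost and $j_t$ a constant. The accumulated reward in Eq.~(\ref{general}) is then $f_0(J-y)$, with $J=\sum_tq_t$ and $y=\sum_tj_t$.

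The product has $f_0(z)=e^{-\kappa z}$. The operation $r_1r_2/[r_1r_2+(1-r_1)(1-r_2)]$ has $f_0(z)=1/(1+e^z)$. Some operations that are not strictly increasing also lead to functions of $J$. For example, $\max(r_1+r_2-1,0)$ with $R^t=(1-q_t/y)_+$ accumulates to $(1-J/y)_+$.

We therefore consider an arbitrary nonincreasing $f:\mathbb R\to[0,\infty)$, which may depend on $T$, and put
\begin{equation}
V^\pi=\E^\pi f(J),\qquad V^*=\sup_\pi V^\pi .
\end{equation}
The supremum runs over all policies, including randomized and history-dependent ones. For a reference parameter $\kappa>0$, which we are free to choose, we call
\begin{equation}
h(z)=f(z)e^{\kappa z}
\end{equation}
the \emph{profile} of $f$. Multiplicative rewards are those with a constant profile.

\section{Multiplicative and general rewards}
\label{sec_sol}

We first review the multiplicative solution, in the form of a change of measure. We then construct a policy for a general profile and verify it one time step at a time.

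\subsection{Linear Gaussian transition and quadratic cost}

For $0\le t<T$, let
\begin{equation}
s_{t+1}=A_ts_t+B_ta_t+w_t,\qquad w_t\sim\mathcal N(0,\Sigma_t),
\end{equation}
with $s_t\in\mathbb R^d$, independent $w_t$ and a given $s_0$. The costs are
\begin{equation}
q_t(s,a)=s\T U_ts+a\T W_ta,\qquad J=\sum_{t<T}q_t(s_t,a_t)+s_T\T U_Ts_T .
\end{equation}
We have set $a_T=0$, which is optimal because $f$ is nonincreasing.

Fix $\Lambda\ge1$ such that $\|A_t\|,\|B_t\|,|s_0|\le\Lambda$, and such that $\kappa$ and the eigenvalues of the symmetric matrices $U_t,W_t,\Sigma_t$ lie in $[\Lambda^{-1},\Lambda]$. Every model of Ref.~\cite{YaoSun} admits such a $\Lambda$. No stability or controllability is assumed. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $\Lambda$, the dimensions, and the parameters $N$ or $m$ introduced below. They never depend on $T$. The symbol $\asymp$ denotes equality up to constant factors.

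\subsection{Multiplicative rewards}

Starting from $P_T=\kappa U_T$, define backward in time
\begin{align}
D_t&=(I+2\Sigma_tP_{t+1})^{-1},\qquad S_t=D_t\Sigma_t,\qquad \Omega_t=P_{t+1}D_t=(P_{t+1}^{-1}+2\Sigma_t)^{-1},\nonumber\\
H_t&=\kappa W_t+B_t\T\Omega_tB_t,\qquad K_t=-H_t^{-1}B_t\T\Omega_tA_t,\qquad F_t=D_t(A_t+B_tK_t),\label{riccati}\\
P_t&=\kappa(U_t+K_t\T W_tK_t)+(A_t+B_tK_t)\T\Omega_t(A_t+B_tK_t).\nonumber
\end{align}
Write $\mu=A_ts+B_ta$ and $u=a-K_ts$, and let $n(\cdot\,;\mu,\Sigma)$ be the Gaussian density. Completing squares gives
\begin{align}
\kappa q_t(s,a)+\mu\T\Omega_t\mu&=s\T P_ts+u\T H_tu,\label{square}\\
n(\hat s;\mu,\Sigma_t)\,e^{-\hat s\T P_{t+1}\hat s}&=(\det D_t)^{1/2}e^{-\mu\T\Omega_t\mu}\,n(\hat s;D_t\mu,S_t).\label{gauss}
\end{align}
Let $\tilde\E^\pi$ be the expectation when the decision rules of $\pi$ are applied to the tilted transition
\begin{equation}\label{tilted}
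s_{t+1}=F_ts_t+D_tB_tu_t+\xi_t,\qquad u_t=a_t-K_ts_t,\qquad \xi_t\sim\mathcal N(0,S_t).
\end{equation}
Multiply Eq.~(\ref{gauss}) by $e^{-\kappa q_t}$, use Eq.~(\ref{square}), and take the product over $t$. For every policy and every measurable $\varphi\geq0$ we get
\begin{equation}\label{change}
\E^\pi\left[e^{-\kappa J}\varphi(J)\right]=Z\,\mathcal E^\pi[\varphi],\qquad
\mathcal E^\pi[\varphi]\equiv\tilde\E^\pi\left[e^{-\sum_{t<T}u_t\T H_tu_t}\varphi(J)\right],
\end{equation}
where $Z=e^{-s_0\T P_0s_0}\prod_{t<T}(\det D_t)^{1/2}$. In particular, $V^\pi=Z\mathcal E^\pi[h]$. For $h=1$ the optimum is $u_t=0$ with value $Z$, which is the known solution~\cite{Jacobson,YaoSun}.

We need some bounds that are uniform in $T$. Since $\Omega_t\preceq(2\Sigma_t)^{-1}$ and $\kappa U_t\preceq P_t\preceq\kappa U_t+A_t\T\Omega_tA_t$, the eigenvalues of $P_t,\Omega_t,S_t,H_t$ lie in $[c,C]$, and $D_t,K_t,F_t$ are bounded. Moreover,
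\begin{equation}\label{omega}
\Omega_t=D_t\T P_{t+1}D_t+2\Omega_t\Sigma_t\Omega_t ,
\end{equation}
so that $P_t\succeq\kappa U_t+F_t\T P_{t+1}F_t$. Hence, for a constant $\rho<1$,
\begin{equation}\label{stable}
F_t\T P_{t+1}F_t\preceq\rho P_t,\qquad \|F_{k-1}\cdots F_t\|^2\le C\rho^{k-t}.
\end{equation}

Let a dot denote $\partial/\partial\kappa$. Then $\dot\Omega_t=D_t\T\dot P_{t+1}D_t$, and differentiating Eq.~(\ref{square}) at fixed $(s,a)$ yields
\begin{equation}\label{dsquare}
q_t(s,a)+(D_t\mu)\T\dot P_{t+1}D_t\mu=s\T\dot P_ts+u\T\dot H_tu-2u\T H_t\dot K_ts .
\end{equation}
At $u=0$ this becomes
\begin{equation}\label{dP}
\dot P_t=U_t+K_t\T W_tK_t+F_t\T\dot P_{t+1}F_t,\qquad\dot P_T=U_T .
\end{equation}
By Eq.~(\ref{stable}), the eigenvalues of $\dot P_t$ lie in $[c,C]$. All matrices in Eq.~(\ref{riccati}) thus have bounded first derivatives. Differentiating Eq.~(\ref{dP}) gives $\ddot P_t=F_t\T\ddot P_{t+1}F_t+O(1)$, so $\ddot P_t$ and $\ddot K_t$ are bounded too. On replacing $\Lambda$ by $2\Lambda$, these bounds hold for all $\kappa\in[(2\Lambda)^{-1},2\Lambda]$.

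\subsection{General rewards and the tuned policy}

Our policy uses the past only through the following forecast of the total cost:
\begin{equation}
x_t=\sum_{k<t}q_k(s_k,a_k)+s_t\T\dot P_ts_t+\sum_{k=t}^{T-1}\tr(\dot P_{k+1}S_k).
\end{equation}
It starts at $x_0=-\partial_\kappa\ln Z$ and ends at $x_T=J$. Under the transition (\ref{tilted}), with $(s_t,u_t,\xi_t)=(s,u,\xi)$, Eq.~(\ref{dsquare}) gives the increment $\Delta=x_{t+1}-x_t$ as
\begin{equation}\label{Delta}
\Delta=u\T\dot H_tu-2u\T H_t\dot K_ts+2(F_ts+D_tB_tu)\T\dot P_{t+1}\xi+\xi\T\dot P_{t+1}\xi-\tr(\dot P_{t+1}S_t).
\end{equation}
A small $u$ thus moves the forecast at first order, while its price in Eq.~(\ref{change}) is of second order. To compare this effect with that of the noise, define
\begin{align}
M_t&=4F_t\T\dot P_{t+1}S_t\dot P_{t+1}F_t,\qquad L_t=2\dot K_t\T H_t\dot K_t,\nonumber\\
\Gamma_0&=0,\qquad\Gamma_{t+1}=F_t\Gamma_tF_t\T+S_t,\label{sigma}\\
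\sigma_t^2&=\tr(M_t\Gamma_t)+2\tr[(\dot P_{t+1}S_t)^2],\qquad b_t=\tr(L_t\Gamma_t),\qquad p_t=1+b_t/\sigma_t^2.\nonumber
\end{align}
The bounds above give $c\le\sigma_t^2\le C$ and $1\le p_t\le C$.

With $\zeta\sim\mathcal N(0,1)$, we introduce a recursion for functions of one real variable:
\begin{equation}\label{scalar}
(\G_t\varphi)(x)=\left[\E\,\varphi(x+\sigma_t\zeta)^{p_t}\right]^{1/p_t},\qquad g_T=h,\qquad g_t=\G_tg_{t+1}.
\end{equation}
Put $\G=\G_0\cdots\G_{T-1}$ and
\begin{equation}
\|h\|_T\equiv(\G h)(x_0)=g_0(x_0).
\end{equation}
The \emph{tuned policy} of the profile $h$ is
\begin{equation}\label{policy}
\pi_h:\qquad a_t=K_t(\kappa-\theta_t)\,s_t,\qquad\theta_t=\frac{g_{t+1}'(x_t)}{g_{t+1}(x_t)} .
\end{equation}

For $N,\ell\ge1$, we call $h$ \emph{$(N,\ell)$-regular} if it is positive and $C^3$, and if for all $x,y$
\begin{equation}\label{regular}
h(x+y)\le(1+|y|/\ell)^Nh(x),\qquad|(\ln h)''|\le N\ell^{-2},\qquad|(\ln h)'''|\le N\ell^{-3}.
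\end{equation}
Examples are $2+\sin(z/\ell)$ and all real powers of $1+(z-z_0)^2/\ell^2$. Such profiles need not be nearly constant on the scale $\sqrt T$ of the fluctuations of $J$, because $T$ is unrestricted. In the rest of this section $h$ is $(N,\ell)$-regular, and $\ell$ exceeds a sufficiently large constant $\ell_0$.

\subsection{Smoothing by the scalar recursion}

Each $\G_t$ is monotone and positively homogeneous, and commutes with translations. Since $p_t\geq1$, Minkowski's integral inequality gives
\begin{equation}\label{mink}
\G(k*\varphi)\le k*\G\varphi\qquad(k,\varphi\ge0).
\end{equation}
There is also a convexity property of Li--Yau type~\cite{LiYau}. If $\varphi\ge0$ has polynomial growth and is not almost everywhere zero, then
\begin{equation}\label{convex}
\ln(\G_t\cdots\G_{T-1}\varphi)(x)+\frac{x^2}{2\sum_{k\ge t}p_k\sigma_k^2}\quad\text{is convex in }x.
\end{equation}
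To see this, drop the indices of $p$ and $\sigma$. For a single step, $(\G_t\varphi)^pe^{x^2/2\sigma^2}$ is a Laplace transform and hence log-convex. For the induction, suppose that $\tilde\varphi(y)=\varphi(y)e^{y^2/2v}$ is log-convex, and let $\bar v=v+p\sigma^2$. Completing the square gives
\[
\left[(\G_t\varphi)(x)\,e^{x^2/2\bar v}\right]^p=\text{const}\int\tilde\varphi(vx/\bar v+y)^p\,e^{-\bar vy^2/(2v\sigma^2)}\,dy .
\]
This is a mixture of log-convex functions of $x$, so it is log-convex.

We now show that $g_t$ becomes smoother as the remaining time grows:
\begin{equation}\label{deriv}
|(\ln g_t)^{(i)}|\le\epsilon_t^{\,i}\quad(i=1,2,3),\qquad\epsilon_t\equiv\frac C\ell\left(1+\frac{T-t}{\ell^2}\right)^{-2/5}.
\end{equation}
Let $r_t=\sum_{k\ge t}\sigma_k^2\ge c(T-t)$. For $r\in[r_{t+1},r_t]$, put
\[
\psi(r,x)=p_t^{-1}\ln\E\,g_{t+1}(x+\sqrt{r-r_{t+1}}\,\zeta)^{p_t},
\]
so that $\psi(r_t,\cdot)=\ln g_t$. Differentiation under the expectation shows that the first three $x$-derivatives of $\psi$ are bounded, for now by a bound that may depend on $T$. It also shows that $\lambda=\partial_x\psi$ solves
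\begin{equation}\label{burgers}
\partial_r\lambda=\tfrac12\partial_x^2\lambda+p_t\lambda\,\partial_x\lambda\qquad(r_{t+1}<r<r_t).
\end{equation}

The first condition in Eq.~(\ref{regular}) passes from $h$ to $e^{\psi(r,\cdot)}$, so $|\lambda|\le N/\ell$. Property (\ref{convex}) holds equally with a shortened last step, and $p_k\geq1$. Therefore
\[
y\lambda(r,x)-\frac{y^2}{2r}\le\psi(r,x+y)-\psi(r,x)\le N\ln(1+|y|/\ell).
\]
For $r\ge\ell^2$ we take $y=\pm\sqrt r$. Combining the two bounds,
\[
|\lambda(r,x)|\le E(r)\equiv C_1\ell^{-1}(1+r/\ell^2)^{-2/5}
\]
for all $r$, with a constant $C_1\ge1$.

For $i=1,2$, let $X_i=\sup_r\|\partial_x^i\lambda(r,\cdot)\|_\infty/E(r)^{i+1}$, which is finite. Fix $\nu\in(0,\frac12]$ and put $r_-=\max\{0,r-\nu E(r)^{-2}\}$. Since $E(r)^{-2}\le\ell^2+r$, we have $E\le2E(r)$ on $[r_-,r]$. Duhamel's formula for Eq.~(\ref{burgers}) and the estimate $\|\partial_xe^{r\partial_x^2/2}\varphi\|_\infty\le r^{-1/2}\|\varphi\|_\infty$ give
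\[
\|\partial_x^i\lambda(r)\|_\infty\le\|\partial_x^ie^{(r-r_-)\partial_x^2/2}\lambda(r_-)\|_\infty+C\int_{r_-}^r\frac{\|\partial_x^{i-1}(\lambda\partial_x\lambda)(r')\|_\infty}{\sqrt{r-r'}}\,dr' .
\]
The first term on the right is at most $N\ell^{-i-1}\le NE(0)^{i+1}$ if $r_-=0$. Otherwise it is at most $\nu^{-1/2}E(r)\|\partial_x^{i-1}\lambda(r_-)\|_\infty$. Hence, with $C$ independent of $\nu$,
\[
X_1\le C\nu^{-1/2}+C\nu^{1/2}X_1,\qquad X_2\le C\nu^{-1/2}(1+X_1)+C\nu^{1/2}(X_2+X_1^2).
\]
A small constant $\nu$ gives $X_1,X_2\le C$, which proves Eq.~(\ref{deriv}). The uniformity in the horizon will come from its consequence
\begin{equation}\label{summable}
\sum_{t\le T}\epsilon_t^3\le C\ell^{-3}\sum_{k\ge0}(1+k/\ell^2)^{-6/5}\le C/\ell .
\end{equation}

\subsection{The induction step}

The variance of $\Delta$ and the gain from steering both depend on the state, whereas Eq.~(\ref{scalar}) uses only their averages. We compensate for this with two correctors. Let $Y_T=\tilde Y_T=0$ and
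\begin{align*}
Y_t&=M_t+F_t\T Y_{t+1}F_t,&\chi_t(s)&=s\T Y_ts-\tr(Y_t\Gamma_t),\\
\tilde Y_t&=L_t+F_t\T\tilde Y_{t+1}F_t,&\tilde\chi_t(s)&=s\T\tilde Y_ts-\tr(\tilde Y_t\Gamma_t).
\end{align*}
These matrices are bounded by Eq.~(\ref{stable}). At $u=0$ we have $\E\Delta^2=s\T M_ts+2\tr[(\dot P_{t+1}S_t)^2]$. The recursion for $\Gamma_t$ then gives
\begin{equation}\label{poisson}
\begin{aligned}
\E\Delta^2\big|_{u=0}+\E\chi_{t+1}(F_ts+\xi)&=\sigma_t^2+\chi_t(s),\\
s\T L_ts+\E\tilde\chi_{t+1}(F_ts+\xi)&=b_t+\tilde\chi_t(s).
\end{aligned}
\end{equation}

Our trial value function, and a weight that will absorb its errors, are
\begin{align}
\Phi_t(x,s)&=g_t(x)+\frac12g_t''(x)\chi_t(s)+\frac{g_t'(x)^2}{2g_t(x)}\tilde\chi_t(s),\\
\Psi_t(x,s)&=g_t(x)\,e^{\delta s\T P_ts},
\end{align}
where the constant $\delta>0$ is chosen below. With $\hat s=F_ts+D_tB_tu+\xi$, one step of the problem (\ref{change}) is the operator
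\[
(\B_t^u\varphi)(x,s)=e^{-u\T H_tu}\,\E\,\varphi(x+\Delta,\hat s).
\]
Write $\epsilon=\epsilon_{t+1}\geq\epsilon_t$. We shall prove that, for all $(x,s)$,
\begin{align}
\B_t^u\Psi_{t+1}&\le\tfrac34\Psi_t+C\Phi_t&&\text{for all }u,\label{stepA}\\
\B_t^u\Phi_{t+1}&\le\Phi_t+C\epsilon^3\Psi_t&&\text{for all }u,\label{stepB}\\
\B_t^u\Phi_{t+1}&\ge\Phi_t-C\epsilon^3\Psi_t&&\text{for the $u$ chosen by }\pi_h.\label{stepC}
\end{align}
Abbreviate $g=g_{t+1}(x)$, $\theta=g_{t+1}'(x)/g$ and $\beta=g_{t+1}''(x)/g$. By Eqs.~(\ref{Delta}) and (\ref{deriv}), we have $|\theta|\le\epsilon$, $|\beta|\le2\epsilon^2$ and
\begin{equation}\label{rough}
g_{t+1}(x+y)\le ge^{\epsilon|y|},\qquad|\Delta|\le C(1+|s|^2+|u|^2+|\xi|^2).
\end{equation}

\emph{Expansion of $\Phi_t$.} Let $p=p_t$ and $\varphi=g_{t+1}^p$. Then $|\varphi^{(i)}(x+y)|\le C\epsilon^i\varphi(x)e^{p\epsilon|y|}$ for $i\le3$. Taylor's formula applied to $g_t^p=\E\varphi(\cdot+\sigma_t\zeta)$ gives, at the point $x$,
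\[
g_t^p=\varphi+\tfrac12\sigma_t^2\varphi''+O(\epsilon^3\varphi),\quad(g_t^p)'=\varphi'+O(\epsilon^2\varphi),\quad(g_t^p)''=\varphi''+O(\epsilon^3\varphi).
\]
Here $\varphi''/\varphi=p\beta+p(p-1)\theta^2$ and $(p-1)\sigma_t^2=b_t$. Taking $p$-th roots,
\begin{equation}\label{gexp}
\frac{g_t}g=1+\frac{\beta\sigma_t^2+\theta^2b_t}2+O(\epsilon^3),\quad\frac{g_t''}g=\beta+O(\epsilon^3),\quad\frac{(g_t')^2}{g_t\,g}=\theta^2+O(\epsilon^3).
\end{equation}
Consequently
\begin{equation}\label{Phiexp}
\frac{\Phi_t}g=1+\eta+O\big(\epsilon^3(1+|s|^2)\big),\qquad\eta\equiv\frac\beta2[\sigma_t^2+\chi_t(s)]+\frac{\theta^2}2[b_t+\tilde\chi_t(s)].
\end{equation}

\emph{Proof of Eq.~(\ref{stepA}).} Fix constants $\rho<\rho_1<\rho_2<1$. By Eq.~(\ref{stable}) and Young's inequality,
\[
\hat s\T P_{t+1}\hat s\le\rho_1s\T P_ts+C_2(|u|^2+|\xi|^2).
\]
Choose $\delta$ so that $2\delta C_2I\preceq H_t$ and $4\delta C_2I\preceq S_t^{-1}$ for all $t$. For small $\epsilon$, Eq.~(\ref{rough}) and $g\le2g_t(x)$ then give
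\[
\B_t^u\Psi_{t+1}\le Cg_t\,e^{\delta\rho_2s\T P_ts}\le\tfrac12\Psi_t+Cg_t .
\]
Since $|\Phi_t-g_t|\le C\epsilon^2\Psi_t$, Eq.~(\ref{stepA}) follows when $\ell_0$ is large.

\emph{Proof of Eqs.~(\ref{stepB}) and (\ref{stepC}).} Fix a constant $\tau>0$ with $2\tau I\preceq H_t$ and $6\tau I\preceq\delta P_t$ for all $t$. Write $O_\tau(\alpha)$ for a quantity bounded by $C\alpha e^{\tau(|s|^2+|u|^2)}$. Consider a polynomial in $(s,u,\xi)$ of bounded degree with bounded coefficients. By Eq.~(\ref{rough}), for small $\epsilon$ its absolute value times $e^{\epsilon|\Delta|}$ has expectation $O_\tau(1)$.

At the point $x+y$, the derivatives of $g_{t+1}''$ and of $(g_{t+1}')^2/g_{t+1}$ are bounded by $C\epsilon^3ge^{\epsilon|y|}$. Taylor's formula in $\Delta$ therefore gives
\[
g^{-1}\E\Phi_{t+1}(x+\Delta,\hat s)=1+\theta\,\E\Delta+\frac\beta2\E[\Delta^2+\chi_{t+1}(\hat s)]+\frac{\theta^2}2\E\tilde\chi_{t+1}(\hat s)+O_\tau(\epsilon^3).
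\]
The last two expectations are polynomials in $(s,u)$, which differ from their values at $u=0$ by $O_\tau(|u|)$. Put $u_*=-\theta\dot K_ts$, so that
\[
\theta\,\E\Delta=2u\T H_tu_*+O(\epsilon|u|^2),\qquad u_*\T H_tu_*=\tfrac12\theta^2s\T L_ts .
\]
Using Eq.~(\ref{poisson}) and $\epsilon^2|u|\le\epsilon|u|^2+\epsilon^3$, we obtain
\begin{equation}\label{zexp}
g^{-1}\E\Phi_{t+1}(x+\Delta,\hat s)=1+z+O_\tau(\epsilon|u|^2+\epsilon^3),\qquad z=2u\T H_tu_*-u_*\T H_tu_*+\eta .
\end{equation}
Since $|z|\le C\epsilon|u||s|+C\epsilon^2(1+|s|^2)$, we may replace $1+z$ by $e^z$ without changing the form of the error.

Now multiply Eq.~(\ref{zexp}) by $e^{-u\T H_tu}$, and let
\[
\omega=1-e^{-(u-u_*)\T H_t(u-u_*)}\in[0,1).
\]
The main term becomes
\[
(1-\omega)e^\eta=1+\eta-\omega+O\big((\epsilon^2\omega+\epsilon^4)e^{\tau|s|^2}\big).
\]
In the error term we use
\[
|u|^2e^{\tau|u|^2-u\T H_tu}\le C\min(1,|u|^2)\le C(\omega+\epsilon^2|s|^2).
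\]
Comparison with Eq.~(\ref{Phiexp}) yields, for all $x$, $s$ and $u$,
\begin{equation}\label{key}
\left|\frac{\B_t^u\Phi_{t+1}-\Phi_t}g+\omega\right|\le(\epsilon\omega+\epsilon^3)\Theta,\qquad\Theta=Ce^{2\tau|s|^2}\ge1 .
\end{equation}
We have $(\epsilon\Theta-1)\omega\le(\epsilon\Theta)^3$, because the left side is nonpositive unless $\epsilon\Theta>1$. Also $g\Theta^3\le C\Psi_t$ by the choice of $\tau$. This proves Eq.~(\ref{stepB}).

The tuned policy chooses $u=[K_t(\kappa-\theta)-K_t(\kappa)]s=u_*+O(\epsilon^2|s|)$, by the bound on $\ddot K_t$. Then $\omega\le C\epsilon^4|s|^2$, and Eq.~(\ref{key}) gives Eq.~(\ref{stepC}).

\emph{Summation over time.} Fix any policy $\pi$ and put
\[
\bar\Phi_t=\tilde\E^\pi\left[e^{-\sum_{k<t}u_k\T H_ku_k}\Phi_t(x_t,s_t)\right],
\]
with $\bar\Psi_t$ defined likewise. These numbers are finite by $|\Phi_t|\le C\Psi_t$ and Eq.~(\ref{stepA}). At the two ends,
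\[
\bar\Phi_0=[1+O(\ell^{-2})]\|h\|_T,\qquad\bar\Psi_0\le C\|h\|_T,\qquad\bar\Phi_T=\mathcal E^\pi[h].
\]
Let $\bar\Psi=\max_t\bar\Psi_t$. Equations (\ref{stepB}) and (\ref{summable}) give $\bar\Phi_t\le\bar\Phi_0+C\bar\Psi/\ell$ for every $t$. Inserting this into Eq.~(\ref{stepA}),
\[
\bar\Psi\le C\|h\|_T+(\tfrac34+C/\ell)\bar\Psi ,
\]
so $\bar\Psi\le C\|h\|_T$ when $\ell_0$ is large. It follows that $\mathcal E^\pi[h]\le(1+C/\ell)\|h\|_T$. For $\pi=\pi_h$, summing Eq.~(\ref{stepC}) also gives $\mathcal E^\pi[h]\ge(1-C/\ell)\|h\|_T$. By Eq.~(\ref{change}), we have proved our first main result.

\begin{theorem}\label{th1}
There are constants $\ell_0$ and $C$, depending only on $\Lambda$, $N$ and the dimensions, with the following property. For every horizon $T$ and every $f$ whose profile $h$ is $(N,\ell)$-regular with $\ell\ge\ell_0$, the policy (\ref{policy}) satisfies
\begin{equation}\label{main}
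\left(1-\frac C\ell\right)Z\|h\|_T\le V^{\pi_h}\le V^*\le\left(1+\frac C\ell\right)Z\|h\|_T .
\end{equation}
\end{theorem}

\subsection{The multiplicative case: $\ell\to\infty$}

The profile $h=1$ is $(1,\ell)$-regular for every $\ell$, and it has $g_t=1$ and $\theta_t=0$. Letting $\ell\to\infty$ in Eq.~(\ref{main}) shows that $a_t=K_t(\kappa)s_t$ is exactly optimal, with value $Z$. Theorem~\ref{th1} thus contains the solution of Ref.~\cite{YaoSun}, whose Riccati matrix is $-P_t$ at $\kappa=1$.

\section{Tuned multiplicative scheme as a general framework}
\label{sec_frame}

The profiles of most operations in Sec.~\ref{sec_gen} vary on a scale of order one. The profile of the budget criterion $f=1_{(-\infty,y]}$ is even discontinuous. We show next that the tuned scheme covers these cases as well.

\subsection{Removing the smoothness}

Let $f\ge0$ be nonincreasing. We assume only that $0<\|h\|_T<\infty$ and that, for an integer $m\geq1$,
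\begin{equation}\label{tempered}
h(z)\le(T+|z-x_0|)^m\,\|h\|_T\qquad\text{for all }z .
\end{equation}
The monotonicity of $f$ enters through
\begin{equation}\label{onesided}
h(z+y)\le e^{\kappa y}h(z)\qquad(y\ge0).
\end{equation}

We first control translations of the profile. Let $T\ge2$ and $G(y)=(\G h)(x_0+y)$, so that $G(0)=\|h\|_T$. Replacing every $p_t$ by $\max_tp_t$ increases $\G$ and turns it into a single Gaussian $L^p$ average, of variance at most $CT$. Hence Eq.~(\ref{tempered}) gives $G(y)\le C(T+|y|)^mG(0)$. The convexity (\ref{convex}), applied between $0$ and $\pm\sqrt T$, then gives
\[
\ln[G(y)/G(0)]\le C|y|T^{-1/2}\ln T\qquad(|y|\le\sqrt T).
\]
Applied at a midpoint, it gives
\begin{equation}\label{midpoint}
(\G\varphi)(x)^2\le e^{Cy^2/T}(\G\varphi)(x+y)\,(\G\varphi)(x-y).
\end{equation}
These three bounds imply
\begin{equation}\label{harnack}
G(y)\asymp G(0)\quad(|y|\le T^{1/4}),\qquad G(y)\le C(1+|y|)^{4m}G(0)\quad(y\in\mathbb R).
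\end{equation}

Next we smooth the profile. For $i=1,2$ and $0\le R\le T^{1/4}/2$, put
\begin{equation}\label{smooth}
k_i(y)=(1+y^2/\ell^2)^{-2m-i},\qquad h_{i,R}(z)=\int k_i(y)\,h(z+R-y)\,dy .
\end{equation}
The kernels satisfy $k_i(x+y)\le(1+|y|/\ell)^{4m+4}k_i(x)$ and $|k_i^{(n)}|\le C\ell^{-n}k_i$ for $n\le3$. Convolution with a nonnegative function preserves both properties. Thus $h_{i,R}$ is $(N,\ell)$-regular with $N$ depending only on $m$. We now fix $\ell$ as a constant so large that Theorem~\ref{th1} applies with relative error at most $\frac12$.

Restricting the integral to $y\in[0,1]$ and using Eq.~(\ref{onesided}) gives $h_{i,R}\ge c\,h(\cdot+R)$. Together with Eqs.~(\ref{mink}) and (\ref{harnack}), this yields
\begin{equation}\label{norms}
c\,G(0)\le\|h_{i,R}\|_T\le\int k_i(y)G(R-y)\,dy\le C\,G(0).
\end{equation}
The constants do not depend on $R$, because either $|R-y|\le T^{1/4}$ or $|R-y|\le2|y|$.

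For the upper bound, we use $h\le Ch_{1,0}$ and Theorem~\ref{th1}. They give $\mathcal E^\pi[h]\le CG(0)$ for every policy.

For the lower bound, split the integral defining $h_{2,R}$ at $|y|=R$. On the inner part use Eq.~(\ref{onesided}), and on the outer part use $k_2\le\ell^2R^{-2}k_1$. This gives
\[
h_{2,R}\le2Re^{2\kappa R}\,h+\ell^2R^{-2}\,h_{1,R}.
\]
Apply $\mathcal E^\pi$ to both sides, where $\pi$ is the tuned policy of $h_{2,R}$. Theorem~\ref{th1} bounds the left side from below and the last term from above. With Eq.~(\ref{norms}) we get
\[
c\,G(0)\le2Re^{2\kappa R}\,\mathcal E^\pi[h]+CR^{-2}G(0).
\]
Choose a constant $R\geq1$ with $CR^{-2}\le c/2$, which is permitted once $T\ge(2R)^4$. This proves our second main result.

\begin{theorem}\label{th2}
There are constants $c,C,\ell,R,T_0$, depending only on $\Lambda$, $m$ and the dimensions, with the following property. Let $T\ge T_0$, and let $f\ge0$ be nonincreasing, with $0<\|h\|_T<\infty$ and with a profile obeying Eq.~(\ref{tempered}). Then the tuned policy $\pi$ of $h_{2,R}$ satisfies
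\begin{equation}
c\,Z\|h\|_T\le V^\pi\le V^*\le C\,Z\|h\|_T .
\end{equation}
\end{theorem}

Condition (\ref{tempered}) has a simple sufficient form. Suppose that, for some number $a\geq1$ and some point $z_*$,
\begin{equation}\label{easy}
0<\sup h\le a\,h(z_*),\qquad|z_*-x_0|\le a\sqrt T .
\end{equation}
By Eq.~(\ref{onesided}), $h\ge e^{-\kappa}h(z_*)$ on $[z_*-1,z_*]$. Replacing every $p_t$ by $1$ then shows that $\|h\|_T\ge c_aT^{-1/2}\sup h$, with $c_a>0$ depending also on $a$. So Eq.~(\ref{tempered}) holds with $m=1$ for $T\geq c_a^{-2}$.

For example, let $f=e^{-\phi}$, where $\phi$ is any convex function with slopes in $[\Lambda^{-1},\Lambda]$. The sets $\{\kappa:\phi'_-(x_0(\kappa))\le\kappa\}$ and $\{\kappa:\phi'_+(x_0(\kappa))\ge\kappa\}$ are closed and nonempty in this interval, and they cover it. They therefore share a point $\kappa$. For this $\kappa$ the profile is maximal at $x_0$, so Theorem~\ref{th2} applies uniformly to all such accumulations.

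\subsection{Comparison with affine policies}

Fix $\kappa$ and a nonincreasing generator $f_0\ge0$ whose profile $h_0(z)=f_0(z)e^{\kappa z}$ satisfies $0<\int h_0<\infty$. This covers $1_{(-\infty,0]}$, $(-z)_+$ and, for $\kappa<1$, $1/(1+e^z)$. Let
\begin{equation}\label{fixed}
f=f_0(\cdot-y),\qquad|y-x_0|\le a\sqrt T ,
\end{equation}
so that $h=e^{\kappa y}h_0(\cdot-y)$. From now on, constants may also depend on $f_0$, $\kappa$ and $a$. By Eq.~(\ref{onesided}), $h_0$ is bounded. Hence Eq.~(\ref{easy}) holds after enlarging $a$, and Theorem~\ref{th2} applies for large $T$.

\emph{The optimal value.} For $\gamma(z)=e^{-z^2/2}$, successive Gaussian integrations give
\begin{equation}\label{Pi}
(\G\gamma)(x)=\Pi_Te^{-x^2/2v_0},\qquad\Pi_T=\prod_{t<T}\left(\frac{v_{t+1}}{v_t}\right)^{1/(2p_t)},\qquad v_t=1+\sum_{k=t}^{T-1}p_k\sigma_k^2 .
\end{equation}
Equation (\ref{onesided}) implies $h_0\le Ch_0*\gamma$. By Eq.~(\ref{mink}), $\G h_0\le C\Pi_T$ everywhere.

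Conversely, $h_0\ge c$ on some unit interval, so $\gamma\le Ce^{-|\cdot|}*h_0$. Hence $\Pi_T\le C\int e^{-|x|}(\G h_0)(x)\,dx$. In view of the upper bound, there is a point $x_*$ with $|x_*|\le C$ and $(\G h_0)(x_*)\ge c\Pi_T$. Equation (\ref{midpoint}), centered at $x_*$, extends this lower bound to all $|x|\le a\sqrt T$. Thus $\|h\|_T\asymp e^{\kappa y}\Pi_T$.

\emph{Affine policies.} Suppose each $a_t$ is an affine function of $s_0,\dots,s_t$, with arbitrary deterministic coefficients. Then $J$ is a nonnegative quadratic polynomial in the $n=dT$ standard normal coordinates of $(\Sigma_t^{-1/2}w_t)_t$. The map $(w_0,\dots,w_{T-1})\mapsto(s_1,\dots,s_T)$ is affine and block triangular with identity blocks on the diagonal, and $J\ge\Lambda^{-1}\sum_t|s_t|^2$. After a rotation we therefore have
\[
J=J_{\min}+\sum_{i=1}^n\lambda_i(\zeta_i-c_i)^2,\qquad J_{\min}\ge0,\qquad\lambda_i>0,\qquad\prod_i\lambda_i\ge\Lambda^{-2n},
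\]
with independent standard normal $\zeta_i$.

Let $Z^\pi=\E^\pi e^{-\kappa J}$. Then $Z^\pi\le Z$ and $Z^\pi\le\prod_i(1+2\kappa\lambda_i)^{-1/2}$. Moreover, $V^\pi/Z^\pi$ is the mean of $h(J)$ under the law tilted by $e^{-\kappa J}$. Under this law the $\zeta_i$ are independent Gaussians with variances $(1+2\kappa\lambda_i)^{-1}$.

If $Z^\pi\le Ze^{-T}$, then $V^\pi\le CZe^{\kappa y}e^{-T}$ because $h_0$ is bounded. Otherwise $Z\ge e^{-CT}$ implies $\prod_i(1+2\kappa\lambda_i)\le e^{Cn}$. The numbers $\lambda_i/(1+2\kappa\lambda_i)$ are then at most $1/(2\kappa)$ and have product at least $e^{-Cn}$, so at least half of them exceed a constant $c$. The tilted characteristic function of $J$ at frequency $k$ thus has modulus at most $(1+4c^2k^2)^{-n/8}$. By Fourier inversion, the tilted density of $J$ is at most $CT^{-1/2}$ for large $T$. In both cases $V^\pi\le CZe^{\kappa y}T^{-1/2}$.

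\emph{The gap.} Equation (\ref{riccati}) implies $\kappa W_tK_t+B_t\T\Omega_t(A_t+B_tK_t)=0$. Differentiating this identity, and separately rearranging it, we get
\begin{align}
\kappa H_t\dot K_t&=B_t\T(\Omega_t-\kappa\dot\Omega_t)(A_t+B_tK_t),\label{dK}\\
A_t&=[I+B_t(\kappa W_t)^{-1}B_t\T\Omega_t](A_t+B_tK_t).\label{closed}
\end{align}
Equations (\ref{riccati}), (\ref{omega}) and (\ref{dP}) also give
\begin{align*}
\Omega_t-\kappa\dot\Omega_t&=D_t\T(P_{t+1}-\kappa\dot P_{t+1})D_t+2\Omega_t\Sigma_t\Omega_t,\\
P_t-\kappa\dot P_t&=(A_t+B_tK_t)\T(\Omega_t-\kappa\dot\Omega_t)(A_t+B_tK_t).
\end{align*}
Since $P_T=\kappa\dot P_T$, backward induction shows that $\Omega_t-\kappa\dot\Omega_t\succeq cI$.

Suppose now that $\|A_t^{-1}\|\le\Lambda$ and $\|B_t\|\ge\Lambda^{-1}$. Then $(A_t+B_tK_t)^{-1}$ is bounded by Eq.~(\ref{closed}), and so $\|\dot K_t\|\ge c$ by Eq.~(\ref{dK}). For $t\ge1$ we have $\Gamma_t\succeq S_{t-1}$, hence $p_t\ge1+c$. Equation (\ref{Pi}) then gives $\Pi_T\ge cT^{-1/2+c'}$ for a constant $c'>0$. We collect these results as follows.

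\begin{theorem}\label{th3}
Let $f$ be given by Eq.~(\ref{fixed}), with $0<\int h_0<\infty$. For all large $T$,
\begin{equation}
V^*\asymp Ze^{\kappa y}\,\Pi_T,\qquad\sup_{\pi\ \mathrm{affine}}V^\pi\le C\,Ze^{\kappa y}\,T^{-1/2},
\end{equation}
and a tuned policy attains a constant fraction of $V^*$. If moreover $\|A_t^{-1}\|\le\Lambda$ and $\|B_t\|\ge\Lambda^{-1}$ for all $t$, then every affine policy has $V^\pi\le CT^{-c'}V^*$ with a constant $c'>0$.
\end{theorem}

\subsection{Time-independent coefficients}

Suppose that $A,B,U,W,\Sigma$ do not depend on $t$, and put $Q=2\Sigma+B(\kappa W)^{-1}B\T$. Equation (\ref{riccati}) becomes
\[
P_t=\kappa U+A\T(P_{t+1}^{-1}+Q)^{-1}A,\qquad F_t=(I+QP_{t+1})^{-1}A .
\]
Hence $P_t-P_{t+1}=F_t\T(P_{t+1}-P_{t+2})F_{t+1}$. By Eq.~(\ref{stable}), $P_t$ converges exponentially fast as $T-t\to\infty$, and so do the other matrices in Eq.~(\ref{riccati}). The same holds for $\dot P_t$ by the stable linear recursion (\ref{dP}), and then for $\dot K_t$ by Eq.~(\ref{dK}).

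Denote the limits by dropping the index, let $\Gamma$ solve $\Gamma=F\Gamma F\T+S$, and define $\sigma,b,p$ by Eq.~(\ref{sigma}). The stable recursion for $\Gamma_t$ gives, for some $\rho_3<1$,
\[
|\sigma_t^2-\sigma^2|+|b_t-b|\le C(\rho_3^t+\rho_3^{T-t}).
\]

We may now use $(\sigma,p)$ in place of $(\sigma_t,p_t)$ in Eq.~(\ref{scalar}). The only change in the proofs is an additional error $C\epsilon^2(\rho_3^t+\rho_3^{T-t})$ in the first formula of Eq.~(\ref{gexp}). It is added to $C\epsilon^3$ in Eqs.~(\ref{stepB}) and (\ref{stepC}), and its sum over $t$ is $O(\ell^{-2})$. All three theorems therefore hold with
\begin{equation}
g_t(x)=\left[\E\,h(x+\sigma\sqrt{T-t}\,\zeta)^p\right]^{1/p},\qquad\Pi_T=(1+p\sigma^2T)^{-1/(2p)} .
\end{equation}
This is the formula announced in Eq.~(\ref{intro}).

Finally, let $j=\tr(\dot PS)$. Then $x_0=jT+O(1)$ and $Z\asymp(\det D)^{T/2}$, so Theorem~\ref{th3} gives
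\begin{equation}
\sup_\pi\mathbb P^\pi(J\le jT)\asymp T^{-1/(2p)}\left(e^{\kappa j}\sqrt{\det D}\right)^T .
\end{equation}
Here $p>1$ whenever $A$ is invertible and $B\ne0$. Feedback then changes the Bahadur--Rao exponent $1/2$.

As an example, take the scalar model $A=B=W=\kappa=1$, $U=\frac23$, $\Sigma=\frac12$. One finds
\[
P=1,\quad D=\tfrac12,\quad S=\tfrac14,\quad H=\tfrac32,\quad F=-K=\tfrac13,\quad\dot P=\tfrac78,\quad\dot K=\tfrac18,\quad\Gamma=\tfrac9{32}.
\]
Thus $j=7/32$, $\sigma^2=245/2048$, $b=27/2048$ and $p=272/245$. The best probability of $J\le7T/32$ is of order $T^{-245/544}(e^{7/32}/\sqrt2)^T$, while for affine policies the prefactor is $O(T^{-1/2})$.

\section{Conclusion}
\label{sec_con}

We have extended the Riccati solution of the linear Gaussian MDP from the multiplicative accumulation to a broad class of accumulations. Apart from the Riccati matrices and their derivatives in $\kappa$, the solution needs only Gaussian averages of a function of one variable. Its error is uniform in the horizon and vanishes in the multiplicative case. The multiplicative scheme is in this sense a framework for general accumulations, provided that its parameter is retuned along the trajectory.

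For nonconstant profiles we do not claim exact optimality. For rough profiles we determine the value only up to a constant factor, under the growth condition (\ref{tempered}) and with $\kappa$ in a compact range. The existence of a limiting constant in that case, and the corresponding statements for nonlinear transitions, remain open.

\begin{thebibliography}{99}
\bibitem{Puterman} M.~L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming} (Wiley, 1994).
\bibitem{YaoSun} Y.~Yao and X.~Sun, An exact solution in Markov decision process with multiplicative rewards as a general framework, arXiv:2012.08074 (2020).
\bibitem{Jacobson} D.~H. Jacobson, Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games, IEEE Trans. Automat. Control \textbf{18}, 124 (1973).
\bibitem{Whittle} P.~Whittle, Risk-sensitive linear/quadratic/Gaussian control, Adv. Appl. Probab. \textbf{13}, 764 (1981).
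\bibitem{BauerleRieder} N.~B\"auerle and U.~Rieder, More risk-sensitive Markov decision processes, Math. Oper. Res. \textbf{39}, 105 (2014).
\bibitem{Marthe23} A.~Marthe, A.~Garivier, and C.~Vernade, Beyond average return in Markov decision processes, in \emph{Advances in Neural Information Processing Systems} (2023).
\bibitem{Hau} J.~L. Hau, M.~Petrik, and M.~Ghavamzadeh, Entropic risk optimization in discounted MDPs, in \emph{Proceedings of AISTATS} (2023).
\bibitem{Marthe25} A.~Marthe, S.~Bounan, A.~Garivier, and C.~Vernade, Efficient risk-sensitive planning via entropic risk measures, arXiv:2502.20423 (2025).
\bibitem{Pham} H.~Pham, A large deviations approach to optimal long term investment, Finance Stoch. \textbf{7}, 169 (2003).
\bibitem{HNS} H.~Hata, H.~Nagai, and S.-J. Sheu, Asymptotics of the probability minimizing a ``down-side'' risk, Ann. Appl. Probab. \textbf{20}, 52 (2010).
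\bibitem{CKL} M.~Chertkov, I.~Kolokolov, and V.~Lebedev, Tail-constraining stochastic linear-quadratic control: a large deviation and statistical physics approach, J. Stat. Mech. P08007 (2012).
\bibitem{BahadurRao} R.~R. Bahadur and R.~Ranga Rao, On deviations of the sample mean, Ann. Math. Statist. \textbf{31}, 1015 (1960).
\bibitem{Zariphopoulou} T.~Zariphopoulou, A solution approach to valuation with unhedgeable risks, Finance Stoch. \textbf{5}, 61 (2001).
\bibitem{Broek} B.~van den Broek, W.~Wiegerinck, and H.~J. Kappen, Risk sensitive path integral control, in \emph{Proceedings of UAI} (2010).
\bibitem{Kushner} H.~J. Kushner, \emph{Approximation and Weak Convergence Methods for Random Processes} (MIT Press, 1984).
\bibitem{GPZ} O.~Gurel-Gurevich, Y.~Peres, and O.~Zeitouni, Localization for controlled random walks and martingales, Electron. Commun. Probab. \textbf{19} (2014).
\bibitem{AZ} S.~N. Armstrong and O.~Zeitouni, Local asymptotics for controlled martingales, Ann. Appl. Probab. \textbf{26}, 1467 (2016).
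\bibitem{Aczel} J.~Acz\'el, \emph{Lectures on Functional Equations and Their Applications} (Academic Press, 1966).
\bibitem{LiYau} P.~Li and S.-T. Yau, On the parabolic kernel of the Schr\"odinger operator, Acta Math. \textbf{156}, 153 (1986).
\end{thebibliography}

\end{document}
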